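# Near-minimax Off-policy Evaluation on Deeply-abstracted States without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation (OPE) from $N$ stationary trajectories of length $T$, after a state abstraction has reduced the data to $d$ state-action pairs. For lookup tables, Hao et al. (2024) bound the mean squared error (MSE) by a variance term plus a remainder that includes $d^4/(N^2T)$, under an eigenvalue condition. We improve on this in three ways. (i) We construct an estimator whose MSE is $O\big(1/N+d^2\log^4(NT)/(NT)^2\big)$ when the importance ratio is bounded. The bound needs no eigenvalue or mixing condition, and it depends on neither the number of ground states nor the depth of the abstraction. (ii) We show that this rate is minimax optimal up to logarithmic factors, and that the usual lookup-table estimator does not attain it. (iii) When only the abstract ratio is bounded, we show that the minimax rate is $1/N+d^2/N^2$ for every $T$, again up to logarithmic factors.

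## 1 Introduction

**Motivation.** A state abstraction $\phi:\mathcal S\to\mathcal X$ replaces a large OPE problem by one with $d=|\mathcal X||\mathcal A|$ state-action pairs. Hao et al. (2024) obtain small abstract spaces by composing forward (type-I) and backward (type-II) abstractions. Their main theorem decomposes the MSE of the Q-function-based, marginalized importance sampling (MIS) and double reinforcement learning (DRL) estimators. With the lookup-table rates of their Theorem 2, it reads

$$
\frac{\mathbb V[V_\phi]}{N}+\frac{\mathbb V[w_\phi\,\delta]}{NT(1-\gamma)^2}
+O\Big(\frac{d\log N}{N^{3/2}}+\frac{d^2}{N^{3/2}T^{1/2}}+\frac{d^4}{N^2T}\Big). \tag{1}
$$

Here $V_\phi$, $w_\phi$ and $\delta$ are the abstract value function, MIS ratio and temporal-difference error. The result assumes bounded ratios and a lower bound on the smallest eigenvalue of a design matrix.

The remainder in (1) measures what is gained by shrinking the state space, so its correct order matters. Three features make this order hard to find. The trajectories need not mix. After a type-I step, the behavior policy depends on the history. After a type-II step, a reward can predict later abstract transitions, so the temporal-difference errors are not martingale differences.

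**Contributions.**

1. We give an MIS estimator whose weight at each step depends only on states and actions seen so far. We prove a bias-variance decomposition in which the dimension-dependent term is $d^2/(NT)^2$ up to logarithms (Theorem 1 and Corollary 1).
2. We prove matching lower bounds (Theorem 2). We also show that the squared bias of the lookup-table estimator can be of order $d^2/(N^2T)$, which is $T$ times larger (Theorem 3).
3. We show that every composition of type-I and type-II steps meets our conditions, with no loss in the constants (Lemma 1).

The table compares the admissible sizes $d$ as $N\to\infty$, for a bounded ground ratio and $\ell=\log(eNT)$.

| Goal | Required by (1) | Sufficient here | Necessary for any estimator |
|---|---|---|---|
| $\mathrm{MSE}\to0$ | $d\ll N^{1/2}T^{1/4}$ | $d\ll NT/\ell^2$ | $d\ll NT\ell$ |
| $\mathrm{MSE}=O(1/N)$ | $d\lesssim\min\{\sqrt N/\log N,(NT)^{1/4}\}$ | $d\lesssim T\sqrt N/\ell^2$ | $d\lesssim T\sqrt N\,\ell$ |

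Our statement also repairs (1) in two places. The Markov property alone does not identify the policy value, and the variance in (1) omits covariances that type-II steps create. Appendix B gives an example of each.

**Organization.** Section 2 reviews related work and Section 3 fixes the setting. Section 4 contains the estimator and the results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related work

**Off-policy evaluation.** The closest guarantees fall into three groups.

1. **Episodic and bandit data.** Yin and Wang (2020) prove asymptotic efficiency for tabular finite-horizon problems. For $n$ independent bandit observations, Zeng et al. (2024) prove the upper bound $1/n+d^2/n^2$ and the lower bound $1/n+d^2/(n\log n)^2$. Our Theorem 2 adapts their moment-matching argument, which follows Wu and Yang (2019).
2. **Long trajectories.** Kallus and Uehara (2022) and Zhao et al. (2026) obtain errors that decrease in $T$, under mixing conditions.
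3. **Realizability.** Amortila et al. (2026) treat a realizable Q-function, and van der Laan and Kallus (2026) treat a realizable occupancy ratio. After both types of abstraction step, neither ground function need be a function of the abstract state.

**State abstraction.** Type-I abstractions are the model-irrelevant abstractions of Li et al. (2006). Type-II abstractions were built by Hao et al. (2024) on the work of Allen et al. (2021). Pavse and Hanna (2023) study the variance of abstract MIS ratios, and Chaudhari et al. (2024) prove consistency of abstract reward processes. We know of no earlier minimax analysis for composed abstractions.

**Sources of the techniques.** Our recursion is related to off-policy temporal-difference updates for density ratios (Hallak and Mannor, 2017), to the push method for PageRank (Andersen et al., 2006), and to the queue-based evaluator of Mandel et al. (2016), which queues samples where we queue weights. The proofs adapt three classical ideas: the contraction argument of Harrison and Reiman (1981), the forward-backward martingales of Lyons and Zheng (1988), and the control of projections of increasing processes (Garsia, 1973).

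## 3 Preliminaries

### 3.1 Data, policy, value and ratio

**Data.** We observe $N$ independent trajectories $(S_t,A_t,R_t,S_{t+1})_{t\le T}$ of a finite Markov decision process (MDP). The initial law is $\rho_0$, and actions follow an unknown behavior policy $b(a|s)$. Given the past, the law of $(R_t,S_{t+1})$ depends only on $(S_t,A_t)$. For a discount factor $\gamma\in(0,1)$, write

$$n=NT,\qquad \ell=\log(en),\qquad H=(1-\gamma)^{-1}.$$

**Value and ratio.** The target is $J(\pi)=\mathbb E^\pi\sum_{t\ge1}\gamma^{t-1}R_t$ for a known policy $\pi$. We use the standing assumptions of Hao et al. (2024).

**Assumption 1 (Boundedness).** $|R_t|\le R_{\max}$.

**Assumption 2 (Support).** $b(a|s)>0$ whenever $\pi(a|s)>0$.

**Assumption 3 (Stationarity).** $\rho_0$ is invariant under $b$.

States with $\rho_0(s)=0$ are never reached under $b$ or $\pi$, and we discard them. The ground MIS ratio is

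$$w^\pi(s,a)=\frac{(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbb P^\pi(S_t=s,A_t=a)}{\rho_0(s)b(a|s)},\qquad 0/0:=0 .$$

### 3.2 Post-abstraction OPE

Let $\phi$ be $\pi$-irrelevant, meaning that $\pi(\cdot|s)$ depends only on $\phi(s)$. Put $X_t=\phi(S_t)$, $Z_t=(X_t,A_t)$ and $\mathcal H_t=(X_1,A_1,\dots,A_{t-1},X_t)$. The history $\mathcal H_t$ contains no rewards.

A *cell* is a pair $z=(x,a)$ with $p(z)=\mathbb P(Z_t=z)>0$. There are at most $d=|\mathcal X||\mathcal A|$ cells. Let $\mathbf 1_z$ be the unit row vector at $z$. Let $\pi_x$ be the row vector with entry $\pi(a|x)$ at each $(x,a)$ and zeros elsewhere. By Assumption 2 it is supported on cells. Define

$$r_\phi(z)=\mathbb E[R_t|Z_t=z],\qquad \mathcal T_\phi(x|z)=\mathbb P(X_{t+1}=x|Z_t=z),$$

$$P(z,\cdot)=\sum_x\mathcal T_\phi(x|z)\pi_x,\qquad G=(I-\gamma P)^{-1},\qquad \nu=\mathbb E\,\pi_{X_1}.$$

The abstract Q-function, value function and ratio are

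$$Q_\phi=Gr_\phi,\qquad V_\phi(x)=\pi_xQ_\phi,\qquad w_\phi(z)=(1-\gamma)(\nu G)(z)/p(z).$$

We also write $\varepsilon_t=R_t-r_\phi(Z_t)$ and $\delta_t=R_t+\gamma V_\phi(X_{t+1})-Q_\phi(Z_t)$.

The *lookup-table estimator* solves the empirical Bellman equation at visited cells and sets $\widehat Q=0$ elsewhere. It then averages $\pi_{X_1}\widehat Q$ over the $N$ trajectories. Hao et al. (2024) show that it coincides with their MIS and DRL estimators when the empirical design matrix is invertible.

## 4 Near-minimax policy evaluation after abstraction

### 4.1 A bias-variance decomposition

For a function $f$ on cells, let $V^f(s)=\mathbb E^\pi[\sum_t\gamma^{t-1}f(Z_t)|S_1=s]$ and $V^f_\phi(x)=\pi_xGf$.

**Definition 1 (Unconfounded MSA).** A $\pi$-irrelevant $\phi$ is a Markov state abstraction (MSA) if, for all $t$ and $x$,

$$\mathbb E[R_t|\mathcal H_t,A_t]=r_\phi(Z_t),\qquad \mathbb P(X_{t+1}=x|\mathcal H_t,A_t)=\mathcal T_\phi(x|Z_t).$$

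It is *unconfounded* if, in addition, for all $f$ and $t$,

$$\mathbb E[V^f(S_t)|\mathcal H_t]=V^f_\phi(X_t)\qquad\text{and}\qquad J(\pi)=\mathbb E V_\phi(X_1). \tag{2}$$

The first part is Definition 2 of Hao et al. (2024). Lemma 1 below shows that their iterated abstractions also satisfy (2). Taking $f$ to be the indicator of a cell in (2) gives $w_\phi(Z_t)=\mathbb E[w^\pi(S_t,A_t)|Z_t]$. Hence $\max w_\phi\le\max w^\pi$.

**Definition 2 (Reward memory).** Let $\tau$ be the smallest positive integer such that $\mathbb E[\varepsilon_u|\mathcal H_u,A_u,R_t]=0$ whenever $t+\tau\le u\le T$.

This is not an assumption, since $\tau\le T$ always holds.

**The estimator.** List the abstract tuples one trajectory after another, in time order, as $(X_j,A_j,R_j,X_j')_{j\le n}$. From now on $j,k$ index this list, while $t,u$ index time within a trajectory. Choose one of two start rules:

- *pooled*: $X_j^\circ=X_j$;
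- *initial*: $X_j^\circ$ is the first abstract state of the trajectory containing tuple $j$.

Fix a rate $\alpha\in(0,1]$ and a capacity $M$. Starting from $D_0=0$, set

$$
\lambda_j=\min\{M,\ \alpha D_{j-1}(Z_j)\},\qquad
D_j=D_{j-1}+\pi_{X_j^\circ}-\lambda_j\mathbf 1_{Z_j}+\gamma\lambda_j\pi_{X_j'},\qquad
\widehat J=\frac1n\sum_{j=1}^n\lambda_jR_j. \tag{3}
$$

Each cell holds a queue of mass, and one new unit arrives per step. A visit to a cell releases mass $\lambda_j$, which collects the reward. A fraction $\gamma$ of it then moves to the observed next state.

Clearly $D_j\ge0$ and $\|D_n\|_1=n-(1-\gamma)\sum_j\lambda_j$. Therefore $\sum_j\lambda_j\le Hn$ and $|\widehat J|\le HR_{\max}$. Multiplying the recursion by $Q_\phi$ and summing gives the exact identity

$$
\widehat J=\frac1n\sum_{j=1}^n\big[V_\phi(X_j^\circ)+\lambda_j\delta_j\big]-\frac{D_nQ_\phi}{n}. \tag{4}
$$

Thus $\widehat J$ is a DRL estimator with the *true* abstract Q-function, up to the mass left in the queues. The variance of one trajectory's contribution to DRL, when both nuisance functions are known, is

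$$\sigma^2=\mathbb V\Big[\frac1T\sum_{t=1}^T\big\{V_\phi(X_t^\circ)+Hw_\phi(Z_t)\delta_t\big\}\Big].$$

**Theorem 1 (Bias-variance decomposition).** Suppose Assumptions 1–3 hold, $\phi$ is an unconfounded MSA and $M\ge48CH$. Consider either of the following cases.

- **(G)** $w^\pi\le C$ and the start is pooled. Put $\Lambda=\ell^2$.
- **(A)** $w_\phi\le C$, with either start. Put $\Lambda=T\ell$.

For a universal constant $c$, define

$$\varsigma=R_{\max}\big(H+\sqrt{2\tau}\big),\qquad \kappa^2=\frac d{\alpha n}+\sqrt{\alpha T},\qquad \mathcal B=\frac{c\,R_{\max}H\,d}{n}\Big(\frac M\alpha+M^2H\Lambda\Big).$$

Then, for all $N,T\ge1$,

$$\sqrt{\mathrm{MSE}(\widehat J)}\le\sqrt{\frac{\mathbb V[V_\phi(X_1)]}N}+\varsigma\sqrt{\frac{MH}n}+\mathcal B, \tag{5}$$

$$\Big|\sqrt{\mathrm{MSE}(\widehat J)}-\frac\sigma{\sqrt N}\Big|\le4\varsigma M\kappa\sqrt{\frac Hn}+\mathcal B. \tag{6}$$

Under the initial start, the identity $\mathbb E[\delta_u|\mathcal H_u,A_u]=0$ gives

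$$
\sigma^2=\mathbb V[V_\phi(X_1)]+\frac{H^2}T\mathbb V[w_\phi(Z_1)\delta_1]+\frac{2H^2}{T^2}\sum_{t<u}\mathbb E\big[w_\phi(Z_t)\varepsilon_t\,w_\phi(Z_u)\delta_u\big]. \tag{7}
$$

If $\phi$ is a type-I abstraction of the ground MDP (Definition 3), then $\varepsilon_u$ and $\delta_u$ are centered given the whole ground past. In that case $\tau=1$, the last sum vanishes, and $\sigma^2/N$ is the variance in (1).

**Corollary 1.** Fix $\gamma$, $C$ and $R_{\max}$, and let $M=48CH$. The following hold uniformly over models satisfying Assumptions 1–3 and over unconfounded MSAs.

- **(a)** If $w^\pi\le C$, the pooled start with $\alpha=\ell^{-2}$ gives
$$\mathrm{MSE}(\widehat J)=O\Big(\frac1N+\min\Big\{1,\frac{d^2\ell^4}{N^2T^2}\Big\}\Big).$$
- **(b)** If $w_\phi\le C$, the initial start with $\alpha=1/(T\ell)$ gives $\mathrm{MSE}(\widehat J)=O(1/N+\min\{1,d^2\ell^2/N^2\})$. If $d\ell=o(\sqrt N)$, then $\mathrm{MSE}(\widehat J)=\sigma^2/N+o(1/N)$.
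- **(c)** Suppose $w^\pi\le C$ and $\phi$ is of type I. Take $\alpha=\ell^{-2}$, with the initial start if $T\le\ell$ and the pooled start otherwise. If $N\to\infty$ and $d\ell^2=o(T\sqrt N)$, then
$$\mathrm{MSE}(\widehat J)\le\frac{\mathbb V[V_\phi]}N+\frac{\mathbb V[w_\phi\delta]}{NT(1-\gamma)^2}+o(1/N).$$

These results have three consequences.

1. *The abstract space may be much larger than the number of trajectories.* Part (a) allows $d$ nearly as large as $NT$, even if each trajectory stays in its own small part of the space and some cells are arbitrarily rare.
2. *The leading constant is preserved.* Part (c) attains the variance in (1) over a much wider range of $d$. Part (b) gives the corrected constant (7) for every unconfounded MSA.
3. *The leftover term can be bounded from the data.* The last term of (4) is at most $HR_{\max}\|D_n\|_1/n$ in absolute value, and $D_n$ is observed.

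### 4.2 The role of the abstraction: lower bounds

Let $\mathcal P_G(d)$ consist of the models with two actions and $R_{\max}=1$ that satisfy Assumptions 1–3, have $w^\pi\le2$, and come with an unconfounded MSA for which $|\mathcal X||\mathcal A|\le d$. Define $\mathcal P_A(d)$ in the same way, with $w_\phi\le2$ in place of $w^\pi\le2$.

**Theorem 2 (Minimax lower bounds).** There is a universal $c>0$ such that the following hold for all $d\ge4$ and $N,T\ge1$. The infimum is over all estimators, including those that see the ground data.

- $\displaystyle\inf\sup_{\mathcal P_G(d)}\mathrm{MSE}\ge cH^2\Big[\frac1N+\min\Big\{1,\frac{d^2}{(NT\ell)^2}\Big\}\Big]$.
- $\displaystyle\inf\sup_{\mathcal P_A(d)}\mathrm{MSE}\ge cH^2\Big[\frac1N+\min\Big\{1,\frac{d^2}{(N\log(eN))^2}\Big\}\Big]$.

**Theorem 3 (Lookup tables are suboptimal).** There are universal constants $c_1,c_2>0$ with the following property. For every $N$, every even $d$ and every $T\ge c_1H^4$, there is a model with one action and $R_{\max}=1$, and a type-II abstraction with $d$ states, on which the lookup-table estimator has squared bias at least

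$$c_2\,\frac{\min\{d,N\}^2}{N^2T}.$$

Together with Corollary 1, these theorems show the following.

1. *Both rates in Corollary 1(a) and (b) are optimal in $(N,T,d)$, up to powers of $\ell$.* This quantifies the worst-case benefit of a smaller abstract space at every finite $T$.
2. *Long trajectories reduce the dimension-dependent term under ground coverage, but not under abstract coverage alone.*
3. *A sharper analysis of the lookup-table estimator could not give Corollary 1(a).* For $d=N$ and $T=\sqrt N$, its MSE can be at least of order $N^{-1/2}$, while that of (3) is $O(N^{-1}\log^4N)$.

### 4.3 Iterative state abstraction

Let $X_t$ be the current abstract state, starting from $X_t=S_t$. Write $r$ and $\mathcal T$ for its reward function and kernel, and $\mathcal H^X_t$ for its history. A further step $\psi$ produces $Y_t=\psi(X_t)$, with history $\mathcal H_t^Y$. The next definition restates the two steps of Hao et al. (2024), using their history-dependent version of type II.

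**Definition 3 (Deep abstraction).**

- The step $\psi$ is of **type I** if $r(x,a)$ and $\sum_{x'\in\psi^{-1}(y')}\mathcal T(x'|x,a)$, for each $y'$, depend on the cell $(x,a)$ only through $(\psi(x),a)$.
- It is of **type II** if $\mathbb P(A_t=\cdot\,|\mathcal H_t^X)$ is a function of $\mathcal H^Y_t$, and $(Y_t,A_t)$ is independent of $X_{t+1}$ given $Y_{t+1}$, for all $t$.

A *deep abstraction* is a $\pi$-irrelevant composition of finitely many such steps, in any order.

**Lemma 1.** Under Assumptions 1–3, every deep abstraction is an unconfounded MSA.

The bounds of Corollary 1(a) and (b) therefore hold at every depth with the same constants. Each further step can only decrease them.

## 5 Conclusion

We determined, up to logarithms, how the minimax MSE of OPE on a deeply-abstracted space depends on $N$, $T$ and $d$. A single pass over the abstract data attains this rate without mixing or eigenvalue conditions.

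The result has limitations. It improves the lookup-table form of the decomposition of Hao et al. (2024), and does not address general function classes or sequential importance sampling. As in their work, the abstraction is given and exact, and a bound on the ratio is used. The benefit of depth is a worst-case statement, not a comparison for each model. We have not optimized the logarithms or the powers of $C$ and $H$.

## References

- Allen, C., Parikh, N., Gottesman, O. and Konidaris, G. (2021). Learning Markov state abstractions for deep reinforcement learning. *NeurIPS*.
- Amortila, P., Huang, A., Krishnamurthy, A. and Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Andersen, R., Chung, F. and Lang, K. (2006). Local graph partitioning using PageRank vectors. *FOCS*.
- Chaudhari, S., Deshpande, A., Castro da Silva, B. and Thomas, P. (2024). Abstract reward processes: leveraging state abstraction for consistent off-policy evaluation. arXiv:2410.02172.
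- Garsia, A. (1973). *Martingale Inequalities*. Benjamin.
- Hallak, A. and Mannor, S. (2017). Consistent on-line off-policy evaluation. *ICML*.
- Hao, M., Su, P., Hu, L., Szabó, Z., Zhao, Q. and Shi, C. (2024). Off-policy evaluation with deeply-abstracted states. arXiv:2406.19531.
- Harrison, J. M. and Reiman, M. (1981). Reflected Brownian motion on an orthant. *Annals of Probability* 9.
- Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research* 70.
- Li, L., Walsh, T. and Littman, M. (2006). Towards a unified theory of state abstraction for MDPs. *ISAIM*.
- Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
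- Pavse, B. and Hanna, J. (2023). Scaling marginalized importance sampling to high-dimensional state-spaces via state abstraction. *AAAI*.
- van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.
- Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Zhao, T., Shi, C., Qi, Z. and Wang, L. (2026). Sparse additive off-policy evaluation for reinforcement learning with potentially limited number of trajectories. arXiv:2608.22595.

# Appendix

## A Technical proofs

**Notations.** The letter $c$ denotes universal constants, and $\|\cdot\|$ is the $L^2$ norm of a random variable. Ratios have mean one, so $C\ge1$.

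Let $\mathcal F_j$ be generated by $(X_k,A_k,X_k')_{k<j}$ and $X_j$ (omit $X_j$ when $j=n+1$). Then $\lambda_j$ is determined by $\mathcal F_j$ and $A_j$. Given these, $X_j'$ has law $\mathcal T_\phi(\cdot|Z_j)$.

A *window* $\mathcal I$ is a set of consecutive indices in $\{1,\dots,n\}$. It may span several trajectories. For a fixed cell $z$, let $I_j=\mathbb 1\{Z_j=z\}$ and $n_{\mathcal I}=\sum_{\mathcal I}I_j$. With $f$ the indicator of $z$, let $v=V^f$ and $\bar v=V^f_\phi$. Both take values in $[0,H]$. Define

$$\xi_j=\bar v(X_j^\circ)+\gamma\lambda_j\big[\bar v(X_j')-(\mathcal T_\phi\bar v)(Z_j)\big],\qquad \Gamma(z)=\max_{\mathcal I}\sum_{j\in\mathcal I}(\xi_j-MI_j).$$

The maximum includes the empty window, so $\Gamma(z)\ge0$.

We use one concentration inequality throughout. Let $y_j\in[0,B]$ be a finite adapted sequence with one-step conditional means $m_j$. Let $\eta\in(0,1]$ and $\ell'=8\ell$. With probability at least $1-2e^{-\ell'}$,

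$$\Big|\sum_j(y_j-m_j)\Big|\le\eta\sum_jm_j+\frac{B\ell'}\eta. \tag{8}$$

Indeed, $e^x\le1+x+x^2$ on $[-1,1]$, so the conditional mean of $e^{\pm\eta y_j/B}$ is at most $e^{(\pm\eta+\eta^2)m_j/B}$. Markov's inequality for the two resulting supermartingales gives (8). By a union bound, six applications of (8) to every window hold together with probability at least $1-n^{-6}$.

**Auxiliary lemmas.** Assume the conditions of Theorem 1.

**Lemma A.1 (Weighted errors).** If each $\beta_j$ is determined by $\mathcal F_j$ and $A_j$, then $\|\sum_j\beta_j\delta_j\|\le\varsigma(\sum_j\mathbb E\beta_j^2)^{1/2}$.

**Lemma A.2 (Leftover mass).** On every sample path, $\|D_n\|_1\le\sum_z[M/\alpha+1+\Gamma(z)]$.

**Lemma A.3 (Coverage in every window).** Suppose $w^\pi\le C$, and fix a cell $z$. Put $g_j=v(S_j)+v(S_j')$ and $L=524\,C^2H^3\ell'$. With probability at least $1-n^{-6}$, every window satisfies $\sum_{\mathcal I}g_j\le6CHn_{\mathcal I}+L$.

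**Lemma A.4 (Backlog).** For every cell $z$, $\|\Gamma(z)\|\le cM^2H\Lambda$.

**Lemma A.5 (Convergence of the weights).** With $\lambda^*=Hw_\phi$, we have $n^{-1}\sum_j\mathbb E(\lambda_j-\lambda^*(Z_j))^2\le15HM^2\kappa^2$.

### A.1 Proof of Theorem 1 and Corollary 1

Since $|Q_\phi|\le HR_{\max}$, Lemmas A.2 and A.4 give $\|D_nQ_\phi\|/n\le\mathcal B$.

The average $n^{-1}\sum_jV_\phi(X_j^\circ)$ has mean $J(\pi)$ by (2). Its variance is at most $\mathbb V[V_\phi(X_1)]/N$, by stationarity and independence of the trajectories. Also $\sum_j\lambda_j^2\le M\sum_j\lambda_j\le MHn$. Now (4), Lemma A.1 and the triangle inequality give (5).

If $\lambda_j$ is replaced by $\lambda^*(Z_j)$, the average in (4) has mean $J(\pi)$ and variance $\sigma^2/N$. By Lemmas A.1 and A.5, the replacement changes it by at most $4\varsigma M\kappa\sqrt{H/n}$ in $L^2$. This gives (6).

For the corollary, $\tau\le T$ implies $\varsigma^2/n=O(1/N)$. The rates in (a) and (b) follow from (5) and $|\widehat J|\le HR_{\max}$. For the expansion in (b), use (6) with $\kappa^2=d\ell/N+\ell^{-1/2}\to0$, noting that $\sigma$ is bounded.

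In (c), both start rules give $\mathcal B=O(d\ell^2/n)=o(N^{-1/2})$. If $T\le\ell$, use (6) in case (A) and (7), with $\kappa^2\le d\ell^2/n+\ell^{-1/2}\to0$. If $T>\ell$, use (5) in case (G), whose middle term is $O((N\ell)^{-1/2})$ because $\tau=1$. ∎

### A.2 Proof of Lemma A.1

Write $\delta_j=\zeta_j+\varepsilon_j$ with $\zeta_j=\gamma[V_\phi(X_j')-(\mathcal T_\phi V_\phi)(Z_j)]$. The terms $\beta_j\zeta_j$ are martingale differences. Hence $\|\sum\beta_j\zeta_j\|^2\le H^2R_{\max}^2\sum\mathbb E\beta_j^2$.

Now let $j<k$. If they lie in different trajectories, then $\mathbb E[\beta_j\varepsilon_j\beta_k\varepsilon_k]=0$ by independence and the MSA property. If they lie in the same trajectory and $k-j\ge\tau$, the same holds by Definition 2. Bound each remaining product by half the sum of the two squares. Since $\mathbb E[\varepsilon_j^2|\mathcal F_j,A_j]\le R_{\max}^2$, we obtain

$$\Big\|\sum_j\beta_j\varepsilon_j\Big\|^2\le2\tau R_{\max}^2\sum_j\mathbb E\beta_j^2 .$$

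The triangle inequality completes the proof. ∎

### A.3 Proof of Lemma A.2

Let $W_j=D_jG$ and $W^*(z)=\max_{0\le j\le n}W_j(z)$. Then $W_j=D_j+\gamma W_jP$ and $\sum_zW_j(z)=H\|D_j\|_1$. Since $G(Z_j,z)=I_j+\gamma(\mathcal T_\phi\bar v)(Z_j)$, the recursion (3) gives

$$W_j(z)-W_{j-1}(z)=\xi_j-\lambda_jI_j .$$

Fix $j$ and $z$. Let $k\le j$ be the last index with $Z_k=z$ and $\lambda_k<M$, or $k=0$ if there is none. Every visit to $z$ in $(k,j]$ releases exactly $M$, so $W_j(z)\le W_k(z)+\Gamma(z)$.

If $k\ge1$, then $D_{k-1}(z)<M/\alpha$, and hence $D_k(z)\le M/\alpha+1$. The latter bound also holds for $k=0$. Therefore

$$W^*(z)\le M/\alpha+1+\Gamma(z)+\gamma(W^*P)(z).$$

Sum over $z$. As $P$ is stochastic,

$$\|D_n\|_1\le(1-\gamma)\sum_zW^*(z)\le\sum_z[M/\alpha+1+\Gamma(z)].\qquad∎$$

### A.4 Proof of Lemma A.3

**Endpoints.** Let $F:\mathcal S\to[0,B]$ and $\eta\le1/2$. The sum $\sum_{\mathcal I}[F(S_j')-F(S_j)]$ telescopes within each trajectory. At most two trajectories are cut by the window, and they contribute at most $2B$ in absolute value.

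Over the $m$ complete trajectories, the first states are i.i.d. with law $\rho_0$, and so are the last states. Put $\mu=m\,\mathbb EF(S_1)$ and apply (8) to both sums. The total is then at most $2\eta\mu+2B\ell'/\eta+2B$ in absolute value, and $\mu\le2\sum_{\mathcal I}F(S_j')+2B\ell'/\eta$. Thus

$$\Big|\sum_{\mathcal I}F(S_j')-\sum_{\mathcal I}F(S_j)\Big|\le4\eta\sum_{\mathcal I}F(S_j')+\frac{5B\ell'}\eta. \tag{9}$$

**Forward and backward means.** Let $w_j=w^\pi(S_j,A_j)$ and $\omega(s)=\sum_ab(a|s)w^\pi(s,a)\le C$. Put $h=\omega v$ and

$$Y_j^+=w_j\big(I_j+\gamma v(S_j')\big),\qquad Y_j^-=\gamma w_jv(S_j').$$

Both variables lie in $[0,CH]$, and $Y_j^+-Y_j^-\le CI_j$.

We have $b(a|s)w^\pi(s,a)=\omega(s)\pi(a|s)$. By the Bellman equation for $v$, the mean of $Y_j^+$ given $S_j$ and all earlier ground states and actions is $h(S_j)$.

By stationarity, the flow equation for the discounted occupancy reads

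$$\omega(s')=1-\gamma+\gamma\,\mathbb E[w_j|S_j'=s'].$$

Given $S_j'$, the pair $(S_j,A_j)$ is independent of all later ground states and actions. So the mean of $Y_j^-$ given $S'_j$ and those later variables is $h(S_j')-v(S_j')/H$.

**Combination.** Set $\eta=1/(12CH)$ and $b_0=CH\ell'/\eta$. Write $\Sigma_v=\sum_{\mathcal I}v(S_j')$ and $\Sigma_h=\sum_{\mathcal I}h(S_j')\le C\Sigma_v$. Apply (8) to $Y^+$ in forward time and to $Y^-$ in reversed time, and apply (9) to $h$. This gives

$$\sum_{\mathcal I}Y_j^+\ge(1-5\eta)\Sigma_h-6b_0,\qquad \sum_{\mathcal I}Y_j^-\le(1+\eta)\Sigma_h-\Sigma_v/H+b_0 .$$

Subtracting,

$$Cn_{\mathcal I}\ge\Sigma_v/H-6\eta C\Sigma_v-7b_0=\Sigma_v/(2H)-7b_0 .$$

Hence $\Sigma_v\le2CHn_{\mathcal I}+168C^2H^3\ell'$. Finally, (9) with $F=v$ and $\eta=1/4$ gives $\sum_{\mathcal I}g_j\le3\Sigma_v+20H\ell'$, which is at most $6CHn_{\mathcal I}+L$. We used (8) six times per window. ∎

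### A.5 Proof of Lemma A.4

Put $\bar g_j=\bar v(X_j^\circ)+\mathbb E[\bar v(X_j')|\mathcal F_j]$. We first show that, with probability at least $1-cn^{-5}$, every window satisfies

$$\sum_{\mathcal I}\bar g_j\le48CHn_{\mathcal I}+cC^2H^3\Lambda. \tag{10}$$

**Case (G).** By (2), applied at the times of $S_j$ and $S'_j$, we have $\bar g_j=\mathbb E[g_j|\mathcal F_j]$. The variables $g_j$ are not adapted to the abstract filtration, so (8) does not apply to them. We use the fact that Lemma A.3 holds on all windows at once.

Let $\mathcal E$ be the event of that lemma. Put $\tilde g_j=\mathbb E[g_j\mathbb 1_{\mathcal E}|\mathcal F_j]$, $a=6CH$ and $\theta=1/(4L)$. Fix $\mathcal I=\{j_0,\dots,j_1\}$ and define

$$U_{j_0}=1,\qquad U_{j+1}=U_j\exp\{\theta(\tilde g_j-8aI_j)\}.$$

Each $U_j$ is bounded and $\mathcal F_j$-measurable. Both $\theta\tilde g_j$ and $8a\theta$ lie in $[0,1]$. For $x,y\in[0,1]$ we have $e^{x-y}-1\le(e^x-1)+(e^{-y}-1)\le2x-y/2$. Therefore

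$$U_{j+1}-U_j\le U_j(2\theta\tilde g_j-4a\theta I_j). \tag{11}$$

For $s>0$, the set $\{j\in\mathcal I:U_j>s\}$ is a union of maximal windows. The integral over $s$ of their number equals $1+\sum_{j_0\le j<j_1}(U_{j+1}-U_j)_+$. On $\mathcal E$, the sum of $g_j-aI_j$ over each of these windows is at most $L$. Integrating over $s$ and using (11), we obtain on $\mathcal E$

$$\sum_{\mathcal I}U_j(g_j-aI_j)\le L\Big(1+2\theta\sum_{\mathcal I}U_j\tilde g_j\Big)=L+\frac12\sum_{\mathcal I}U_j\tilde g_j .$$

Multiply by $\mathbb 1_{\mathcal E}$ and take expectations. Since $\mathbb E[U_jg_j\mathbb 1_{\mathcal E}]=\mathbb E[U_j\tilde g_j]$,

$$\mathbb E\sum_{\mathcal I}U_j\tilde g_j\le2a\,\mathbb E\sum_{\mathcal I}U_jI_j+2L .$$

Summing (11) now gives $\mathbb EU_{j_1+1}\le1+4\theta L=2$. By Markov's inequality and a union bound, all windows satisfy

$$\sum_{\mathcal I}\tilde g_j\le8an_{\mathcal I}+4L\ell'$$

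with probability at least $1-n^{-6}$.

The terms $\bar g_j-\tilde g_j$ are nonnegative, and their total has mean at most $2Hn^{-5}$. So this total exceeds $H$ with probability at most $2n^{-5}$. This proves (10) in case (G).

**Case (A).** The sums of $\bar g_j$ over complete trajectories are i.i.d. in $[0,2HT]$. Their mean is $2T(\nu G)(z)\le2CHTp(z)$. The numbers of visits to $z$ per trajectory are i.i.d. in $[0,T]$, with mean $Tp(z)$. If $\mathcal I$ contains $m$ complete trajectories, then (8) with $\eta=1$ and with $\eta=1/2$ gives

$$\sum_{\mathcal I}\bar g_j\le4CHmTp(z)+2HT\ell'+4HT,\qquad mTp(z)\le2n_{\mathcal I}+4T\ell' .$$

These imply (10).

**Transition noise.** The variables $\lambda_j\bar v(X_j')$ and $\lambda_j(\mathcal T_\phi\bar v)(Z_j)$ lie in $[0,MH]$ and are $\mathcal F_{j+1}$-measurable. They have the same mean given $\mathcal F_j$, which is at most $M\,\mathbb E[\bar v(X_j')|\mathcal F_j]$. Apply (8) to both with $\eta=1/(2M)$. With probability at least $1-n^{-6}$, every window satisfies

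$$\sum_{\mathcal I}\xi_j\le\sum_{\mathcal I}\bar g_j+4M^2H\ell' .$$

Together with (10) and $M\ge48CH$, this gives $\Gamma(z)\le cM^2H\Lambda$ outside an event of probability $cn^{-5}$. On that event, use the deterministic bound $\Gamma(z)\le2MHn$. ∎

### A.6 Proof of Lemma A.5

Both $\lambda_j$ and $\lambda^*$ lie in $[0,M]$, so the claim is trivial if $\alpha T>1$. Assume $\alpha T\le1$ and put $\eta=M\sqrt{\alpha T}$.

Let $\chi_z(s)$ be $(\min\{s,M\}-\lambda^*(z))/\eta$, clipped to $[-1,1]$. It is nondecreasing, $1/\eta$-Lipschitz and zero at $\lambda^*(z)$. Hence

$$\Phi(\vartheta)=\sum_z\int_{\lambda^*(z)}^{\vartheta(z)}\chi_z(s)\,ds$$

is nonnegative, has a $1/\eta$-Lipschitz gradient, and satisfies $\Phi(0)\le dM$.

Let $\vartheta_i$ be the value of $\alpha D$ just before trajectory $i$. It is independent of that trajectory. Put $\lambda^{(i)}=\min\{\vartheta_i,M\}$ and $\Delta_i=\lambda^{(i)}-\lambda^*$. During the trajectory, $\alpha D$ moves by at most $3\alpha TM$ in $\ell^1$ norm. In particular, $|\lambda_j-\lambda^{(i)}(Z_j)|\le3\alpha TM$.

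Replace $\lambda_j$ by $\lambda^{(i)}(Z_j)$ in the increment $D_j-D_{j-1}$. This changes the increment by at most $6\alpha TM$ in $\ell^1$ norm. Given the earlier trajectories, the modified increment has mean

$$\nu+(p\lambda^{(i)})(\gamma P-I)=(p\Delta_i)(\gamma P-I).$$

Here products with $p$ are entrywise, and we used $p\lambda^*=\nu G$. We have $|\chi_z|\le1$ and $\Delta_i(z)\chi_z(\vartheta_i(z))\ge|\Delta_i(z)|-\eta$. So the inner product of this mean with $\nabla\Phi(\vartheta_i)$ is at most $\eta-H^{-1}\sum_zp(z)|\Delta_i(z)|$. By smoothness of $\Phi$,

$$\frac{\mathbb E\Phi(\vartheta_{i+1})-\mathbb E\Phi(\vartheta_i)}{\alpha T}\le-\frac1H\,\mathbb E\sum_zp(z)|\Delta_i(z)|+\eta+6\alpha TM+\frac{9\alpha TM^2}{2\eta}.$$

The last three terms total at most $12M\sqrt{\alpha T}$. Summing over $i$ gives

$$\frac1n\sum_j\mathbb E|\lambda_j-\lambda^*(Z_j)|\le HM\Big(\frac d{\alpha n}+12\sqrt{\alpha T}\Big)+3\alpha TM\le15HM\kappa^2 .$$

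The claim follows because $|\lambda_j-\lambda^*(Z_j)|\le M$. ∎

### A.7 Proof of Theorem 2

**The term $1/N$.** Take $b=\pi$ and two absorbing states with rewards $\pm1$. Give the first state initial probability $1/2\pm1/(4\sqrt N)$. The two values differ by $H/\sqrt N$, and the Kullback–Leibler divergence between the two data laws is at most $4/3$. Le Cam's two-point method gives the bound $cH^2/N$ in both classes.

**A bandit bound.** Consider $m$ i.i.d. triples $(X,A,R)$ with $X\in\{0,\dots,k\}$, $A\in\{0,1\}$, $\mathbb P(A=1|X)\ge1/2$ and $R=A\,r(X)$, where $|r|\le1$. Suppose $k\ge\sqrt m$ and $m$ exceeds a universal constant. We claim that the minimax MSE for $\mathbb E\,r(X)$ is at least

$$c\min\{1,k^2/(m\log m)^2\}. \tag{12}$$

This is the rate of Zeng et al. (2024). We include a proof because we need noiseless rewards. By using fewer states, we may assume $k\le m\log m$.

Let $K=\lceil3\log m\rceil$. No polynomial $q$ of degree at most $K$ is within $1/8$ of $1/y$ on $[1,11K^2]$. Otherwise $|q|\le9/8$ there, and Markov's inequality for polynomials gives $|q'|\le2K^2(9/8)/(10K^2)<1/4$. This contradicts $q(1)-q(2)\ge1/4$. By duality, there is a signed measure $\mu$ on this interval with $|\mu|$ of total mass one, which annihilates those polynomials and has $\int y^{-1}d\mu\ge1/8$.

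We define two priors, indexed by $\pm$. For $x=1,\dots,k$, draw $y_x$ independently from the law proportional to $y^{-1}|\mu|(dy)$, and put $r(x)=\pm(d\mu/d|\mu|)(y_x)\in\{-1,1\}$. The normalizing constant lies in $[1/8,1]$, so

$$\mathbb Ey_x\le8,\qquad \pm\mathbb E\,r(x)\ge1/8,\qquad \mathbb E[r(x)y_x^i]=0\quad(1\le i\le K).$$

Let $a=1/(250mK)$ and $r(0)=0$. Give the pairs $(x,0)$, $(x,1)$ and $(0,1)$ the masses $a$, $ay_x$ and $1$, and normalize to obtain the law of $(X,A)$. The target is

$$\frac{a\sum_{x\ge1}(1+y_x)r(x)}{1+a\sum_{x\ge1}(1+y_x)}.$$

We have $ak\le1$ and $K^4/k\to0$. By Chebyshev's inequality, with probability $1-o(1)$ the target has the sign of the prior and absolute value at least $ak/176$.

Now observe each pair a Poisson number of times, with mean $2m$ times its unnormalized mass. With probability $1-o(1)$ there are at least $m$ observations. Put in random order, they supply an i.i.d. sample of size $m$. Only the observations of the pairs $(x,1)$ with $x\ge1$ can distinguish the priors. With $s=2ma$, each such pair contributes total variation

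$$\sum_{i\ge1}\Big|\mathbb E\Big[r(x)e^{-sy_x}\frac{(sy_x)^i}{i!}\Big]\Big|\le\sum_{i>K}\frac{(22sK^2)^i}{i!}\le2^{-K}\le m^{-2}.$$

The first inequality follows by expanding the exponential, since terms of total degree at most $K$ vanish. The two mixtures are thus within $k/m^2=o(1)$ in total variation. This proves (12).

**Embedding.** Let $\pi$ always choose action 1, and let $k=\lfloor d/2\rfloor-1\ge d/5$.

For $\mathcal P_G(d)$, draw states i.i.d. from the law of $X$, use the bandit's behavior policy and rewards, and let $\phi$ be the identity. Then $w^\pi\le2$ and $J(\pi)=H\,\mathbb E\,r(X)$. The data are a function of $m=N(T+1)\le2n$ bandit observations.

For $\mathcal P_A(d)$, draw the ground state $(x,u)$ from the law of $(X,A)$ and keep it fixed along the trajectory. Let $b(1|x,1)=1$ and $b(1|x,0)=\epsilon>0$, and let the reward be $A_t\,r(x)$. Then $\phi(x,u)=x$ is of type I, $w_\phi\le2$ and $J(\pi)=H\,\mathbb E\,r(X)$. The data are within total variation $n\epsilon$ of a function of $m=N$ bandit observations. Clip any estimator to $[-H,H]$ and let $\epsilon\to0$.

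In both cases (12) gives the second term of the bound. If $k<\sqrt m$, or $m$ is below the universal constant, that term is $O(1/N)$ and the first step suffices. ∎

### A.8 Proof of Theorem 3

**The model.** Each trajectory has a fixed label $B$, uniform on $\{1,\dots,d/2\}$, and independent fair signs $\chi_1,\chi_2,\dots$. Put

$$S_t=(B,\chi_t,\dots,\chi_{t+T}),\quad X_t=(B,\chi_t),\quad R_t=\chi_ts_t,\quad s_t=\operatorname{sign}(\chi_{t+1}+\dots+\chi_{t+T}),$$

with $\operatorname{sign}(0)=0$. The sign $\chi_t$ is independent of $S_{t+1}$, so the abstraction is of type II. Also $w^\pi=1$ and $J(\pi)=0$. Let $\beta=\mathbb E[s_1\chi_2]=T^{-1}\mathbb E|\chi_1+\dots+\chi_T|$. Hölder's inequality with the fourth moment gives $\beta\ge(3T)^{-1/2}$.

**One label.** Condition on the labels. Consider a label shared by $k\ge1$ trajectories, which contribute $m=kT$ tuples. Let $\bar\chi,\bar\chi',q,\bar R,\bar s$ be the averages of $\chi_t,\chi_{t+1},\chi_t\chi_{t+1},R_t,s_t$ over these tuples. Each of the first three has $L^2$ norm $m^{-1/2}$.

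Write the fitted value function on this label as $a_0+a_1\chi$. It is bounded by $H$, so $|a_0|,|a_1|\le H$. Testing the empirical Bellman equation against $1$ and $\chi_t$ gives

$$a_0/H=\bar R+a_1(\gamma\bar\chi'-\bar\chi),\qquad a_1=\bar s+\gamma a_1q-\bar\chi\,a_0/H. \tag{13}$$

Hence $\|a_1-\bar s\|$ and $\|a_0/H-\bar R\|$ are at most $2H/\sqrt m$.

Within a trajectory, $\mathbb E[s_t\chi_u]$ equals $\beta$ for $t<u\le t+T$ and is zero otherwise. Counting pairs,

$$\mathbb E[\bar s\bar\chi]=\frac{\beta(1-1/T)}{2k},\qquad \mathbb E[\bar s\bar\chi']=\frac{\beta(1+1/T)}{2k}.$$

Since $\mathbb E\bar R=0$, the first equation in (13) and Cauchy–Schwarz give

$$\mathbb Ea_0=-\frac\beta{2k}+O(H^2/m).$$

By the second equation, $a_1$ equals $\bar s+\gamma\bar sq-\bar\chi\bar R$ up to $O(H/m)$ in $L^1$. Flipping the initial sign $\chi_1$ of one trajectory changes this expression by $O(1/m)$. Hence $\mathbb E[a_1\chi_1]=O(H/m)$.

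For $T\ge c_1H^4$, the fitted value at each of the $k$ initial states therefore has mean at most $-\beta/(4k)$.

**All labels.** Summing, the estimator has mean at most $-\beta/(4N)$ times the expected number of labels that occur. That number is at least $(1-e^{-1})\min\{d/2,N\}$. ∎

### A.9 Proof of Lemma 1

We use induction on the number of steps. The identity map is an unconfounded MSA, and every intermediate abstraction is $\pi$-irrelevant. Suppose the claim holds for $X_t$, and let $Y_t=\psi(X_t)$. Subscripts $X$ and $Y$ mark the two levels.

**Type I.** Given $(\mathcal H_t^X,A_t)$, the mean of $R_t$ and the law of $Y_{t+1}$ depend only on $(Y_t,A_t)$. The tower property gives the MSA property for $Y$. The Bellman equations give $V_X=V_Y\circ\psi$, and $V_X^f=V_Y^f\circ\psi$ for every function $f$ of $(y,a)$. The tower property then gives (2) for $Y$.

**Type II.** Let $m(x|y)=\mathbb P(X_t=x|Y_t=y)$, which does not depend on $t$. We show by induction on $t$ that

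$$\mathbb P(X_t=x|\mathcal H_t^Y)=m(x|Y_t). \tag{14}$$

This holds for $t=1$. Assume it at time $t$. The action $A_t$ is independent of $\mathcal H_t^X$ given $\mathcal H_t^Y$, so (14) remains true after also conditioning on $A_t$. By the MSA property of $X$,

$$\mathbb E[R_t|\mathcal H^Y_t,A_t]=\sum_xm(x|Y_t)r_X(x,A_t),$$

$$\mathbb P(X_{t+1}=x'|\mathcal H_t^Y,A_t)=\sum_xm(x|Y_t)\mathcal T_X(x'|x,A_t).$$

Both right-hand sides depend only on $(Y_t,A_t)$. The second therefore equals $\mathbb P(X_{t+1}=x'|Y_t,A_t)$. The conditional independence in Definition 3 now gives, with $y'=\psi(x')$,

$$\sum_xm(x|y)\mathcal T_X(x'|x,a)=\mathcal T_Y(y'|y,a)\,m(x'|y'). \tag{15}$$

Conditioning further on $Y_{t+1}$ yields (14) at time $t+1$. The displays above also prove the MSA property for $Y$.

Average the Bellman equation at level $X$ against $m(\cdot|y)$. By (15) and $\pi$-irrelevance, the result is the Bellman equation at level $Y$. Its solution is unique, so

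$$\sum_xm(x|y)V_X(x)=V_Y(y),\qquad \sum_xm(x|y)V^f_X(x)=V^f_Y(y)$$

for every function $f$ of $(y,a)$. Together with (14) and (2) for $X$, this proves (2) for $Y$. ∎

## B Toy examples

**Example I (The Markov property does not identify the value).** Let the states be i.i.d. uniform on $\{0,1\}$, with $R_t=S_t$ and $b(1|s)=(1+2s)/4$. Let $\pi$ always choose action 1. The constant map $\phi$ is a $\pi$-irrelevant MSA. Yet $J(\pi)=H/2$, while $V_\phi=H\,\mathbb P(S_t=1|A_t=1)=3H/4$. So (1) cannot hold for all MSAs, and a condition such as (2) is needed.

**Example II (The covariances in (7) are needed).** Take one action, let $S_t=S_1$ be a fair sign, and let $R_t=S_t$. The constant map is of type II, with $V_\phi=0$, $w_\phi=1$ and $\delta_t=S_1$. DRL with the true nuisance functions is $H$ times the average of $N$ independent signs, so its MSE is $H^2/N$. This agrees with (7), whereas the variance in (1) equals $H^2/(NT)$.
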